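# On Least Risk Solutions of Discrete Optimization Problems with Symmetric Random Costs: Short Proofs by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of two theorems of Mandal, Ghosh and Das (2005) on min-sum problems whose random costs are independent and symmetric or, more generally, sign-symmetric. The first concerns choosing $k$ elements from a ground set, under a regret function satisfying their growth condition. A solution of least mean cost then has least risk if it contains none or all of the random elements. They proved this for two random elements, and our argument covers any number. The second concerns choosing one element from each of several pairs, each made of a random and a fixed element. Here comparing means gives a least risk solution under every regret function. The first result yields their conjecture on balanced problems under the growth condition, when its second part is read as selecting all the random elements. Examples show that neither restriction can simply be dropped.

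**AMS Subject Classification:** 90C15, 90C27

**Key words:** stochastic discrete optimization, regret, risk, sign symmetry, reflection

## 1 Introduction

When costs in a discrete optimization problem are random, a solution can be judged by how much more it costs than the best solution in hindsight. Its risk is the expectation of an increasing function, the regret function, of this excess. If the regret function is linear, it is enough to replace each cost by its mean (see Ghosh and Das [2] and Theorem 2 of [4]). Ghosh et al. [3] showed that the same holds for general regret functions when there is a single, symmetrically distributed, random cost. Several random costs were studied by Das et al. [1] and by Mandal et al. [4], whose results are our subject.

Mandal et al. prove three theorems about several random costs and nonlinear regret. Their Theorem 3, presented as the main result of the general framework, reduces the search to one candidate for each set of random elements. Its proof is already a few lines long, and we only condense it. The substantial proofs, and the ones we replace, are those of their Theorems 4 and 5.

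- Theorem 4 of [4] treats balanced problems with two random elements. It is proved in three cases by comparing solutions two at a time. The comparisons that are written out cut the plane into seven or eight regions. We leave the hindsight optimum alone and replace the costs in the chosen solution by their means, one at a time. A single two-point inequality shows that no replacement increases the expected regret. No regions are needed, and the number of random elements plays no role.
- Theorem 5 of [4] treats problems made of pairs. It is proved by an injection between the terms of two triple sums over subsets. We write the excess cost as a sum of positive parts and change signs once.

Changing the signs of centred costs is already a tool in [4], as is the growth condition. Our two-point inequality is the familiar comparison under a mean-preserving spread; see Rothschild and Stiglitz [5]. What we add is the choice of quantities to which these tools are applied. We know of no earlier proofs of the two theorems beyond the work of those authors, and we use no result from the cited papers.

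Section 2 fixes the notation, and Section 3 contains the reduction to candidates. Section 4 treats balanced problems and the conjecture of [4]. Section 5 treats problems made of pairs, and Section 6 concludes.

## 2 Preliminaries

The model is that of [4], in vector notation.

**Definition 1** A *stochastic discrete optimization problem* (SDOP) consists of a finite set $G$, a nonempty family $\mathbb S$ of feasible subsets of $G$, and a random cost vector $X=(X_e)_{e\in G}$. An element is *fixed* if its cost is constant, and *random* otherwise. The number of random elements is denoted by $n$. For $x\in\mathbb R^G$ and $S\subseteq G$, put
$$x(S)=\sum_{e\in S}x_e,\qquad Z(x)=\min_{T\in\mathbb S}x(T).$$

**Definition 2** A *regret function* is a continuous nondecreasing function $r$ on $[0,\infty)$ with $r(0)=0$. The *excess cost* of $S\in\mathbb S$ is $X(S)-Z(X)$, and its *risk* is
$$R(S)=\mathbb E\,r\big(X(S)-Z(X)\big)\in[0,\infty].$$
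A *least risk solution* minimizes $R$ over $\mathbb S$.

**Definition 3** The costs are *sign-symmetric* if $X=\mu+U$, where $\mu$ is a constant vector and the distribution of $U$ is unchanged when the signs of any of its coordinates are reversed.

Independent symmetric costs are sign-symmetric. Definition 3 is the weaker hypothesis allowed in Remarks 6 and 9 of [4]. For a fixed element, $U_e=0$. We call $\mu(S)$ the *mean cost* of $S$, although only its role as a centre of symmetry is used.

**Definition 4** A regret function satisfies the *growth condition* if
$$r(b+\beta)-r(b)\ \ge\ r(a+\alpha)-r(a)\qquad(b\ge a\ge0,\ \ \beta\ge\alpha\ge0).\tag{1}$$

This is condition (10) of [4]. Every convex regret function satisfies it.

We write $t^+=\max(t,0)$, and $x\wedge\mu$ for the coordinatewise minimum of $x$ and $\mu$.

## 3 General Framework

Group the feasible solutions into nonempty classes $\mathbb S_1,\dots,\mathbb S_m$ according to which random elements they contain. Let $F(S)$ be the total cost of the fixed elements of $S$, and let $S_i$ minimize $F$ over $\mathbb S_i$. Among cost vectors with the prescribed fixed coordinates, let $P_j$ consist of those $x$ for which $j$ is the first index with $x(S_j)=Z(x)$. Let $H$ be the distribution of $X$.

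**Theorem 1** (Theorem 3 of [4]) *For any SDOP and any regret function, one of $S_1,\dots,S_m$ is a least risk solution, and*
$$R(S_i)=\sum_{j=1}^m\int_{P_j}r\big(x(S_i)-x(S_j)\big)\,dH(x).$$

**Proof:** For $S\in\mathbb S_i$ we have $X(S)-X(S_i)=F(S)-F(S_i)\ge0$ at every outcome. Hence $R(S)\ge R(S_i)$, and $Z(X)$ is always attained by some $S_j$. The sets $P_j$ therefore partition the cost vectors, and splitting the expectation over them gives the formula. ∎

## 4 Least Risk Solutions in Balanced Problems

In this section a *balanced* SDOP is one in which $\mathbb S$ consists of all subsets of $G$ of a given size $k$. This is the working convention of Section 4 of [4]; see Remark 2 below. Costs may have either sign.

Mandal et al. conjectured the following for independent symmetric costs. If every random element has mean above all the fixed costs, a least risk solution uses only fixed elements, when that is feasible. If every random element has mean below all the fixed costs, it uses only random elements, when that is feasible. We begin with two examples that mark the limits of such a statement. They are not used in the proofs.

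**Example 1** Let $k=1$. Take one fixed element of cost $c$ and two random elements of costs $2+U_1$ and $2+U_2$, where $U_1,U_2$ are independent and uniform on $[-1,1]$. At $c=2$, the excess costs of the fixed element and of the first random element are
$$W_0=\max(0,-U_1,-U_2),\qquad W_1=(U_1+V)^+,\quad\text{where }V=(-U_2)^+.$$
For $r(t)=t^2$ their risks are
$$\mathbb E\,W_0^2=\int_0^1 2s\Big(1-\frac{(1+s)^2}{4}\Big)ds=\frac{14}{48},\qquad \mathbb E\,W_1^2=\frac{\mathbb E(1+V)^3}{6}=\frac{19}{48}.$$
The two random elements have equal risk, and all risks are continuous in $c$. So for $c$ slightly above $2$, the fixed element is the only least risk solution, although it has the largest mean. The second part of the conjecture thus fails if it is read as allowing $n>k$.

**Example 2** In the same problem take $r(t)=1-e^{-\lambda t}$. At $c=2$, the two risks tend to $\Pr(W_0>0)=3/4$ and $\Pr(W_1>0)=5/8$ as $\lambda\to\infty$. Fix a large $\lambda$, and then take $c$ slightly below $2$. The fixed element has the smallest mean but does not have least risk. The first part of the conjecture thus fails for general regret functions.

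The positive result rests on the following lemma. Its hypothesis says that the hindsight optimum does not notice how far a cost rises above its mean.

**Lemma 1** *Consider a SDOP with sign-symmetric costs and a regret function satisfying (1). Suppose that*
$$Z(x)=Z(x\wedge\mu)\tag{2}$$
*for every cost vector $x$ with the prescribed fixed coordinates. Then*
$$R(S)\ \ge\ \mathbb E\,r\big(\mu(S)-Z(X)\big)\qquad\text{for all }S\in\mathbb S.$$

**Proof:** For $J\subseteq S$ put
$$Y_J=\mu(S)+U(J)-Z(X).$$
Each $e\in S$ contributes either $X_e$ or $\mu_e$ to $\mu(S)+U(J)$. Hence, by (2),
$$Y_J\ \ge\ (X\wedge\mu)(S)-Z(X\wedge\mu)\ \ge\ 0.$$
The claim is that $\mathbb E\,r(Y_S)\ge\mathbb E\,r(Y_\emptyset)$. Adding the elements of $S$ one at a time, it suffices to show that
$$\mathbb E\,r(Y_J+U_e)\ \ge\ \mathbb E\,r(Y_J)\qquad\text{for }e\in S\setminus J.\tag{3}$$

Condition on $|U_e|=u$ and on all other coordinates of $U$. The values $U_e=u$ and $U_e=-u$ are equally likely. Let $y_+$ and $y_-$ be the corresponding values of $Y_J$. The two corresponding vectors $X\wedge\mu$ differ only in coordinate $e$, and there by $u$. By (2), the two values of $Z(X)$ differ by at most $u$. Since $e\notin J$, we get
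$$y_+\ \ge\ y_--u\ \ge\ 0,$$
where the last inequality holds because $y_--u$ is a value of $Y_{J\cup\{e\}}$. Now (1), with $b=y_+$, $a=y_--u$ and $\alpha=\beta=u$, gives
$$r(y_++u)+r(y_--u)\ \ge\ r(y_+)+r(y_-).$$
Halving and taking expectations gives (3). ∎

**Theorem 2** *Consider a balanced SDOP with sign-symmetric costs, any number of random elements, and a regret function satisfying (1). Let $S^\circ$ be a feasible solution of least mean cost. Then $S^\circ$ is a least risk solution if either*

*(i) $S^\circ$ contains no random element, or*

*(ii) $S^\circ$ contains every random element.*

*In either case, if $r$ is strictly increasing and $R(S^\circ)<\infty$, every least risk solution has least mean cost.*

**Proof:** (i) Let $e$ be random. Each of the $k$ fixed elements of $S^\circ$ costs at most $\mu_e$, since otherwise exchanging it for $e$ would lower the mean cost. So whenever $x_e\ge\mu_e$, the $k$ cheapest elements can be chosen to avoid $e$, and lowering $x_e$ to $\mu_e$ leaves $Z(x)$ unchanged. Doing this for each random element gives (2). By Lemma 1, every $S\in\mathbb S$ satisfies
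$$R(S)\ \ge\ \mathbb E\,r\big(\mu(S)-Z(X)\big)\ \ge\ \mathbb E\,r\big(\mu(S^\circ)-Z(X)\big)=R(S^\circ).$$
Under the additional assumptions, the second inequality is strict when $\mu(S)>\mu(S^\circ)$.

(ii) Negate all costs and replace each solution by its complement. The new problem is balanced and sign-symmetric. Since $(-X)(G\setminus S)=X(S)-X(G)$, all solution costs shift by the same amount, so all risks are preserved. The solution $G\setminus S^\circ$ has least mean cost and contains no random element. Apply (i). ∎

**Remark 1** Theorem 4 of [4] is the case $n=2$. Its hypothesis $(\mu_1,\mu_2)\in\mathcal R^{1,2}$ says that the best solution containing neither random element has least mean cost, which is (i). Its hypothesis $(\mu_1,\mu_2)\in\mathcal R_{1,2}$ says the same of the best solution containing both, which is (ii).

**Corollary 1** *Consider a balanced SDOP with sign-symmetric costs and finite risks, under a strictly increasing regret function satisfying (1).*

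*(a) If there are at least $k$ fixed elements, and every random element has mean above every fixed cost, then every least risk solution consists of fixed elements.*

*(b) If $n=k$, and every random element has mean below every fixed cost, then the set of random elements is the only least risk solution.*

**Proof:** In (a), every solution of least mean cost consists of fixed elements. In (b), the set of random elements is the only solution of least mean cost. Apply Theorem 2. ∎

This proves the conjecture under (1), with the reading $n=k$ of its second part that Remark 4 of [4] suggests.

**Remark 2** Definition 7 of [4] formally allows all subsets of several sizes, and the analysis there passes to the smallest size $k$. For nonnegative costs this loses nothing. Every feasible set then contains a $k$-subset that is never more expensive, and a larger set can have least mean cost only by adding elements of cost zero.

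For costs of both signs, the convention is a necessary part of the statement, here and in [4]. To see this, allow sizes $0$ and $2$, and let $e_1,e_2,e_3$ have costs $-1+U_1$, $1+U_2$ and $1$, with $U_1,U_2$ as in Example 1. The empty set has least mean cost. Its excess cost is distributed as $W_1$, while that of $\{e_1,e_3\}$ is distributed as $W_0$. So the empty set does not have least risk for $r(t)=t^2$.

## 5 Decomposition into Pairs

Suppose now that $G$ is divided into $n$ pairs. Pair $i$ has a random element of cost $X_i=\mu_i+U_i$ and a fixed element of cost $c_i$. The feasible solutions take exactly one element from each pair. For $I\subseteq\{1,\dots,n\}$, let $S_I$ be the solution that takes the random element precisely in the pairs $i\in I$.

**Theorem 3** (Theorem 5 and Remark 9 of [4]) *Suppose that the costs in this problem are sign-symmetric, and let $M=\{i:\mu_i<c_i\}$. Then $S_M$ is a least risk solution under every regret function.*

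**Proof:** Put $d_i=\mu_i-c_i$, and let $\varepsilon_i=1$ for $i\in I$ and $\varepsilon_i=-1$ otherwise. The hindsight optimum takes the cheaper element of each pair, so
$$X(S_I)-Z(X)=\sum_{i=1}^n\big(\varepsilon_i(X_i-c_i)\big)^+=\sum_{i=1}^n(\varepsilon_iU_i+\varepsilon_id_i)^+.$$
The vector $(\varepsilon_iU_i)_i$ has the same distribution as $(U_i)_i$. Therefore
$$R(S_I)=\mathbb E\,r\Big(\sum_{i=1}^n(U_i+\varepsilon_id_i)^+\Big)\ \ge\ \mathbb E\,r\Big(\sum_{i=1}^n(U_i-|d_i|)^+\Big).$$
For $I=M$ we have $\varepsilon_id_i=-|d_i|$ for all $i$, so the right side is $R(S_M)$. ∎

**Remark 3** Only the monotonicity of $r$ was used. Taking $r$ to be the indicator function of $(t,\infty)$ shows that $S_M$ minimizes the probability that the excess cost exceeds $t$, for every $t$ at once.

## 6 Summary and Concluding Remarks

For sign-symmetric costs, Theorems 4 and 5 of [4] both follow from reflecting costs about their means, with no partition of the space of costs. For problems made of pairs, one simultaneous reflection suffices under any regret function. For the choice of $k$ elements under the growth condition, one reflection per element suffices, and the restriction to two random elements disappears. Theorem 2 says nothing about balanced problems whose solutions of least mean cost contain some but not all of the random elements. Example 1 shows that such solutions need not have least risk.

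## References

[1] S. Das, D. Ghosh, and P. K. Mandal, *On solving some stochastic discrete optimization problems under general regret function*, Working Paper 238, IIM Bangalore, 2005.

[2] D. Ghosh and S. Das, *Solving discrete optimization problems when element costs are random*, Working Paper 157, IIM Bangalore, 2000.

[3] D. Ghosh, P. K. Mandal, and S. Das, *On solving discrete optimization problems with one random element under general regret functions*, manuscript, 2005 (as reported in Theorem 1 of [4]).

[4] P. K. Mandal, D. Ghosh, and S. Das, *On solving discrete optimization problems with multiple random elements under general regret functions*, Memorandum No. 1785, Department of Applied Mathematics, University of Twente, 2005.

[5] M. Rothschild and J. E. Stiglitz, *Increasing risk: I. A definition*, Journal of Economic Theory 2 (1970), 225–243.
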